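# The Price of Robustness in Semi-Parametric Contextual Bandits on a User Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-parametric contextual bandit algorithms tolerate an arbitrary baseline reward, but in the experiments of Choi et al. (2022) they lose to linear algorithms when the baseline is absent. We ask how much of this loss is unavoidable, and how it depends on the user graph. For smooth random contexts, we determine which pairs of stationary and non-stationary regret are attainable, for every graph and up to logarithmic factors. Holding the non-stationary regret at a feasible level $\rho$ adds $kT/\rho^2$ to the stationary regret. Here $k$ is an effective number of users, computed from the graph Laplacian by a linear program. Protecting $k$ users separately would cost $k$ times more. Our algorithm, AuditGraph, obtains the saving by testing the linear fit on the whole network at once. For smooth preferences, optimal robustness has a polynomial price on a cycle and at most a logarithmic price on a two-dimensional torus.

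## 1 Introduction

In a contextual bandit, an agent observes the features of several arms, pulls one, and receives its reward. The semi-parametric model adds to the linear reward an unrestricted baseline that is common to all arms (Greenewald et al., 2017; Krishnamurthy et al., 2018; Kim and Paik, 2019). Algorithms remove the baseline by randomizing the arm and centering its features.

Choi et al. (2022) extended this model to users on a graph, each with preferences close to the average of its neighbors. Their algorithm, SemiGraphTS, has regret $\widetilde O(\sqrt{nT})$ for $n$ users in fixed dimension. It performed best in their non-stationary simulation, but linear graph algorithms beat it when the baseline was zero. They suggested that this loss is the cost of robustness.

Worst-case $\sqrt T$ bounds cannot test this suggestion, since they have the same order in both models. We therefore work with smooth random contexts, such as those of that simulation, and ask the following question. *If an algorithm must have regret at most $\rho$ under every baseline, how small can its regret be without a baseline, and how does the graph change the answer?*

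Our contributions are as follows.

- We propose AuditGraph. For every graph and feasible $\rho$, it has non-stationary regret $O(\rho\log^2T)$. Its stationary regret is the linear-model optimum, up to a factor $\log T$, plus $O(kT/\rho^2)$.
- We prove a matching lower bound for every graph and every algorithm. The constants in both bounds are independent of the graph and its size.
- We show that users can share the price. At the optimal level of robustness, $n$ unrelated users together pay what one of them would pay alone.
- We show that SemiGraphTS has stationary regret $\widetilde\Omega(T^{1/3})$, although its $\widetilde O(\sqrt{nT})$ guarantee is compatible with $O(n\log T)$ in our setting.

## 2 Model and problem setting

The users $V=\{1,\dots,n\}$ form a connected undirected graph. Its random-walk Laplacian $L$ is given by
$$(L\mu)_j=\Delta_j=\mu_j-\frac1{\deg(j)}\sum_{y\sim j}\mu_y,$$
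with $L=0$ if $n=1$.

At time $t=1,\dots,T$, a user $j_t$ is drawn from a distribution $p$. Contexts $b_1(t),\dots,b_N(t)$ in the unit ball of $\mathbb R^d$ are drawn from a fixed joint law. The user and the contexts are independent of each other and of the past. We take $T,N,d\ge2$. The agent pulls arm $a(t)$ and observes
$$r_t=\nu_{j_t}(t)+b_{a(t)}(t)^T\mu_{j_t}+\eta_t .$$

Let $\mathcal H_{t-1}$ be the history of the first $t-1$ rounds, and let $\mathcal F_{t-1}$ also contain $j_t$ and the current contexts. The baseline is any $\mathcal F_{t-1}$-measurable number in $[-1,1]$. It may thus depend on the current contexts, as it does in the simulation of Choi et al. Given $\mathcal F_{t-1}$ and $a(t)$, the noise $\eta_t$ is centered and $\sigma$-sub-Gaussian, with $\sigma>0$. The regret at time $t$ is
$$regret(t)=\max_i b_i(t)^T\mu_{j_t}-b_{a(t)}(t)^T\mu_{j_t}.$$

For $\theta\in\mathbb R^d$, let $i_1$ and $i_2$ be the best and second-best arms according to $b_i^T\theta$, with ties broken by index. Put $z_\theta=b_{i_1}-b_{i_2}$ and $g_\theta=z_\theta^T\theta$. Let $\Pi_\theta$ be the orthogonal projection onto $\theta^\perp$.

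**Assumption.** The preferences lie in a compact convex subset $\mathcal U$ of the unit ball that has nonempty interior and excludes $0$. There is $\kappa\ge1$ such that, for all $\theta\in\mathcal U$, $h\in(0,1]$ and $v\perp\theta$:

- (A1) $\mathbb P(g_\theta\le h)\le\kappa h$.
- (A2) $\mathbb E[(z_\theta^Tv)^2\,1\{g_\theta\le h\}]\ge h\|v\|^2/\kappa$.
- (A3) $\mathbb E[b_{i_1}b_{i_1}^T]\succeq I_d/\kappa$.

Conditions (A1) and (A3) are margin and diversity conditions of the usual kind. Condition (A2) says that near-ties occur in all directions. Appendix E verifies all three for the context distribution of Choi et al.

Fix $\varepsilon>0$ and let
$$\Theta=\{\mu\in\mathcal U^n:\ \|\Delta_j\|\le\varepsilon\text{ for all }j\}.$$
For a given algorithm, the *stationary regret* $R_{\rm st}$ is the supremum of $\mathbb E\sum_t regret(t)$ over $p$, $\mu\in\Theta$ and the noise, with $\nu\equiv0$. The *non-stationary regret* $R_{\rm ns}$ takes the supremum over baselines as well.

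Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,\sigma,\kappa$ and $\mathcal U$. The graph enters through one quantity.

**Definition 1.** For $\delta\in(0,1]$, put $\gamma=\delta/\varepsilon$ and $G=(I+\gamma L)^{-1}$. The *effective number of users at resolution $\delta$* is
$$k(\delta)=\Big\lceil\min\Big\{\sum_y\omega_y:\ \omega\ge0,\ \ \sum_y(G_{jy}-\omega_y)_+\le\tfrac12\ \text{ for all }j\Big\}\Big\rceil. \tag{1}$$
We also put $\Lambda_T=\inf_{0<\delta\le1}\{k(\delta)+T\delta^2\}$.

Row $j$ of $G$ is the law of a random walk from $j$, stopped after a geometric number of steps with mean $\gamma$. Thus $k(\delta)$ is the least mass, rounded up, that covers half of every row. We always have $1\le k(\delta)\le n$. If $\delta\le\varepsilon/2$, then $G_{jj}\ge2/3$ and so $k(\delta)\ge n/6$.

### 2.1 Related work

**Semi-parametric and graph-based bandits.** Krishnamurthy et al. (2018) and Kim and Paik (2019) obtained $\widetilde O(\sqrt T)$ regret with centered features. For a fixed arm set, Kim et al. (2025) obtained the optimal dependence on dimension and gap-dependent logarithmic regret. Our contexts have no positive minimum gap. Cesa-Bianchi et al. (2013), Yang et al. (2020), and Wu and Amini (2026) use a user graph without a baseline. For one user in the linear model, margin and diversity conditions give logarithmic regret (Goldenshluger and Zeevi, 2013; Bastani et al., 2021).

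**Simultaneous guarantees.** Testing a model and switching when it fails is an established strategy (Bubeck and Slivkins, 2012; Ghosh et al., 2017). Zhao and Tan (2026) give recent best-of-both-worlds bounds for linear bandits against the best fixed action. Lattimore (2015) and Marinov and Zimmert (2021) determine Pareto frontiers across arms and across policy classes. These works do not treat the trade-off caused by a baseline or its dependence on a graph.

**Sources of our techniques.** Randomizing near a decision boundary is the tie-breaker design studied by Owen and Varian (2020). Quadratic tests and random-sign lower bounds come from nonparametric testing (Ingster and Suslina, 2003). Checking an estimate on fresh data by a quadratic statistic follows Robins and van der Vaart (2006). Our regression is a variant of the online Newton step (Hazan et al., 2007). The graph lemmas use Doeblin's splitting of a Markov kernel and a random extraction argument familiar from Banach space theory (Johnson and Schechtman, 1982).

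## 3 Proposed Algorithm

AuditGraph follows a linear fit and randomizes on a small number of near-ties. These rounds may be too few to estimate the preferences, but they suffice to detect that the fit is poor. In that case, the algorithm switches to centered regression.

**Graph features.** The following lemma is proved, with an explicit construction, in Appendix A.

**Lemma 1.** *Let $k=k(\delta)$. There are vectors $\varphi_1,\dots,\varphi_n\in\mathbb R^n$ and an orthogonal projection $P$ of rank at most $12k$ such that $\|\varphi_j\|\le1$ and $\|(I-P)\varphi_j\|\le\delta$. Moreover, for every $\mu\in\Theta$ there is $W^*\in\mathbb R^{d\times n}$ with*
$$\|W^*\|_F^2\le51k,\qquad W^*\varphi_j\in\mathcal U,\qquad\|W^*\varphi_j-\mu_j\|\le2\delta\quad\text{for all }j.$$

**Regression at resolution $\delta$.** Let $\mathcal W=\{W:W\varphi_j\in\mathcal U\text{ for all }j\}$, and view $d\times n$ matrices as vectors. Start with $A_1=I$ and the point $W_1\in\mathcal W$ of least norm. On input $(j_t,x_t,r_t)$, let $\phi_t$ be the vectorization of $x_t\varphi_{j_t}^T$, and set
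$$A_{t+1}=A_t+\phi_t\phi_t^T,\qquad W_{t+1}=\operatorname{Proj}_{\mathcal W}\big\{W_t+A_{t+1}^{-1}\phi_t(r_t-\phi_t^TW_t)\big\}. \tag{2}$$
The projection is in the norm $\|W\|_{A_{t+1}}=(W^TA_{t+1}W)^{1/2}$. The estimate for user $j$ is $\widehat\mu_j(t)=W_t\varphi_j$.

**Arm selection.** The rule $\mathrm{Tie}(\theta,h)$ ranks the arms by $\theta$. It pulls $i_1$ if $g_\theta>h$, and otherwise tosses a fair coin between $i_1$ and $i_2$. With $\bar b(t)=\mathbb E(b_{a(t)}(t)\mid\mathcal F_{t-1})$, the centered feature is
$$X_t=b_{a(t)}(t)-\bar b(t)=\pm\tfrac12z_\theta1\{g_\theta\le h\}.$$
For every baseline,
$$\mathbb E[X_t(r_t-X_t^T\mu_{j_t})\mid\mathcal F_{t-1}]=0. \tag{3}$$

**Audit statistic.** Fix $\theta\in\mathcal U^n$, and consider a block of rounds $t=1,\dots,m$ played with $\mathrm{Tie}(\theta_{j_t},h)$. Use the features at resolution $\delta$. Let $P'$ project onto the leading $13k$ left singular vectors of $[\varphi_{j_1},\dots,\varphi_{j_m}]$, or onto all of them if there are fewer. Let $H$ be the orthogonal projection of $\mathbb R^{md}$ onto
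$$\big\{(\Pi_{\theta_{j_t}}WP'\varphi_{j_t})_{t\le m}:\ W\in\mathbb R^{d\times n}\big\}.$$
Its rank is at most $13kd$. Writing $H_{ts}$ for its $d\times d$ blocks, define
$$\psi_t=X_tr_t/h,\qquad Y=\frac1m\sum_{t\ne s}\psi_t^TH_{ts}\psi_s. \tag{4}$$
The diagonal is omitted because its mean depends on the unknown baseline.

> **Algorithm 1 (AuditGraph).** The inputs are resolutions $\delta_0$ and $\delta$. The algorithm stops at time $T$.
>
> 1. Set $k=k(\delta)$, $h=\sqrt k/(T\delta^2)$ and $J=\lceil7\log T\rceil$. Choose any $\theta^1\in\mathcal U^n$. Start regression (2) at resolution $\delta_0$.
> 2. For epochs $l=1,2,\dots$:
>    - For each $m=2,4,\dots,2^l$, play a *stage* of $J$ blocks of $m$ rounds with $\mathrm{Tie}(\theta^l_{j_t},h)$. Feed $(j_t,b_{a(t)}(t),r_t)$ to the regression.
>    - After each stage, if more than half of its blocks have $Y>C_1T\delta^2/m$, raise an *alarm* and go to step 3.
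>    - At the end of the epoch, let $\theta^{l+1}$ be the average of $\widehat\mu(t)$ over the epoch.
> 3. Start a new regression at resolution $\delta$. In each remaining round, play $\mathrm{Tie}(\widehat\mu_{j_t}(t),\delta)$ and feed $(j_t,X_t,r_t)$ to the regression.

The constant $C_1$ is given by Theorem 5. The algorithm needs neither $p$ nor the context law beyond the constant $\kappa$. Its computations consist of the linear program (1), matrix algebra, and projections onto convex sets.

## 4 Regret Analysis

The next two theorems describe the trade-off. Their proofs are in Appendices C and D.

**Theorem 2.** *Let $\delta\in(0,1]$ satisfy $T\delta^3\ge k(\delta)$, and choose $\delta_0\in(0,1]$ with $k(\delta_0)+T\delta_0^2\le2\Lambda_T$. Then AuditGraph satisfies*
$$R_{\rm ns}\le C\,T\delta^2\log^2T,\qquad R_{\rm st}\le C\Big\{\Lambda_T\log T+\frac{k(\delta)}{T\delta^4}\Big\}.$$

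**Theorem 3.** *There is $c>0$ such that the following holds for every graph, $\varepsilon$, $T$ and $\delta\in(0,1]$. If an algorithm has $R_{\rm ns}\le c\,T\delta^2$, then*
$$T\delta^3\ge k(\delta)\qquad\text{and}\qquad R_{\rm st}\ge c\Big\{\Lambda_T+\frac{k(\delta)}{T\delta^4}\Big\}.$$
*This remains true if the algorithm is told $p$ and the context law.*

When $k(1)\le T$, the proof shows that $R_{\rm st}\ge c\Lambda_T$ for every algorithm. Theorem 2 with $\delta=1$ then shows that $\Lambda_T$ is the optimal regret of the linear model, up to a factor $\log T$. The second term is the price of robustness. With $\rho=T\delta^2$, it equals
$$k\big(\sqrt{\rho/T}\big)\,\frac{T}{\rho^2}.$$

For $n\le T$, the choice $\delta=(n/T)^{1/4}$ gives $R_{\rm ns}=\widetilde O(\sqrt{nT})$ and $R_{\rm st}=O(\Lambda_T\log T)=O(n\log T)$. The guarantee proved for SemiGraphTS therefore forces no polynomial loss in the stationary case. The algorithm itself does incur one.

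**Corollary 4.** *Fix the graph, $\varepsilon$, and the regularization and confidence parameters of SemiGraphTS. Use $\varepsilon$ in place of $\|\Delta_j\|$ in its sampling variance. As $T\to\infty$, it has $R_{\rm st}=\Omega(T^{1/3}/\log^4T)$.*

The main step toward Theorem 2 is the accuracy of the audit. Define
$$D(\theta)=\sum_jp_j\|\Pi_{\theta_j}\mu_j\|^2 .$$
By Lemma 7 below, following $\theta$ with width $h$ costs at most $C\{D(\theta)+h^2\}$ per round.

**Theorem 5.** *Let $k=k(\delta)\le T\delta^3$, $h=\sqrt k/(T\delta^2)$ and $2\le m\le T$. Put $\rho_m^2=T\delta^2/m$. There are constants $C_1,C_2$ such that, for every baseline and conditionally on the history before a block of length $m$:*

- *if $D(\theta)\le\rho_m^2$, then $\mathbb P(Y>C_1\rho_m^2)\le0.1$;*
- *if $D(\theta)\ge C_2\rho_m^2$, then $\mathbb P(Y\le C_1\rho_m^2)\le0.1$.*

**Outline of the argument.** Randomizing on the $M$ closest ties costs about $M^2/T$. Estimating $k$ preferences to accuracy $\delta$ takes $M\approx k/\delta^2$ such rounds. Testing a given estimate takes only $M\approx\sqrt k/\delta^2$, which costs $k/(T\delta^4)$.

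The lower bound must also cover algorithms that choose adaptively which users to examine. Suppose $k$ users arrive equally often, and user $j$ receives $M_j$ non-greedy pulls. The evidence against the linear model is then at most of order $\delta^4\sum_jM_j^2$, while the regret is at least of order $(k/T)\sum_jM_j^2$. The same sum appears in both, so no allocation does better.

**Remark 1.** The baseline in the lower bound has size $O(\delta)$ and is a fixed function of the user and the current contexts. The upper bound holds against baselines that adapt to the whole history.

**Remark 2.** The arrival distribution in the lower bound is uniform on a subset of the users. When $\delta\le\varepsilon/2$, it can be uniform on all users: take $S=V$ and $f^s=s$ in place of Lemma 6.

## 5 Examples

We evaluate the bounds analytically and report no simulations. Rates in this section omit logarithmic factors.

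**Unrelated users.** Let $\varepsilon=2$, so that the graph imposes no constraint, and let $n\le T$. Then $k(\delta)\asymp n$. The feasible levels are $\rho\gtrsim n^{2/3}T^{1/3}$, and the best stationary regret at level $\rho$ is
$$n+nT/\rho^2 .$$
Giving each user a horizon $T/n$ and a separate budget $\rho/n$ would instead cost $n+n^2T/\rho^2$. Users thus benefit from a joint test even when their preferences are unrelated.

At the smallest feasible $\rho$, the total price is $(T/n)^{1/3}$. This is the price for one user with horizon $T/n$. It is absorbed by the term $n$ once $n\ge T^{1/4}$.

**Cycles and tori.** Take the $q$-dimensional torus of side $\ell\ge T$, with $q$ fixed. Let $\varepsilon=\ell^{-2}$, which is the scaling of a function with bounded second derivatives. We claim that $k(\delta)\asymp n\max(1,\gamma)^{-q/2}$.

For the upper bound, assume $\gamma\ge1$ and write $G=\int_0^\infty e^{-s}e^{-s\gamma L}ds$. The part with $s\ge1/2$ has row sums above $1/2$. Its entries are $O(\gamma^{-q/2})$ by the standard heat kernel bound. Hence a constant $\omega$ of that size is feasible in (1).

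For the lower bound, the stopped walk has mean squared displacement at most $\gamma$. Each row of $G$ therefore puts mass at least $3/4$ within distance $2\sqrt\gamma$ of its starting point. A feasible $\omega$ gives every such ball mass at least $1/4$, and summing over the centers proves the claim.

Thus $k(\delta)\asymp\delta^{-q/2}$ for $\delta\ge\ell^{-2}$, and Theorems 2 and 3 give the following rates.

| Users | Best $R_{\rm st}$ | Best $R_{\rm ns}$ | Best $R_{\rm st}$ given the best $R_{\rm ns}$ |
|---|---|---|---|
| One user | $1$ | $T^{1/3}$ | $T^{1/3}$ |
| $n$ unrelated users | $n$ | $n^{2/3}T^{1/3}$ | $n+(T/n)^{1/3}$ |
| Cycle | $T^{1/5}$ | $T^{3/7}$ | $T^{2/7}$ |
| Torus, $q\ge2$ | $T^{q/(q+4)}$ | $T^{(q+2)/(q+6)}$ | $T^{q/(q+4)}$ |

On the cycle, no algorithm attains both optimal rates. On tori of dimension at least two, AuditGraph attains both.

## 6 Concluding Remarks

The price of robustness to a baseline is the cost of testing the linear fit. We have determined it for every user graph, up to logarithmic factors in $T$. Our results do not track the dependence on $d$, and they concern the worst arrival distribution. They also use the convexity of $\mathcal U$, which rules out users with opposite preferences. Removing these restrictions is left open.

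# Supplementary Material

Appendix A contains the auxiliary lemmas. Appendices B, C and D prove Theorems 5, 2 and 3. Appendix E treats the algorithm and the simulation design of Choi et al.

## A Auxiliary Lemmas

**Proof of Lemma 1.** Let $\omega$ solve (1). Split $G=E+F$, where $E_{jy}=\min(G_{jy},\omega_y)$. The matrix $F$ is nonnegative with row sums at most $1/2$. Hence $Q=(I-F)^{-1}E$ is a stochastic matrix with $Q_{jy}\le2\omega_y$, and
$$I-Q=(I-F)^{-1}(I-G)=(I-F)^{-1}\gamma GL.$$
View $\mu\in\Theta$ as an $n\times d$ matrix. The identity gives $\|\mu_j-(Q\mu)_j\|\le2\delta$, and convexity gives $(Q\mu)_j\in\mathcal U$.

Let $\Omega=\operatorname{diag}(2\omega_y+k/n)$, so that $\operatorname{tr}\Omega\le3k$. Put
$$q_j=\Omega^{-1/2}Q^Te_j,\qquad\widetilde\mu=\Omega^{1/2}\mu,\qquad\widetilde Q=\Omega^{1/2}Q\,\Omega^{-1/2}.$$
Then $\|q_j\|^2=\sum_yQ_{jy}^2/\Omega_{yy}\le1$ and $\widetilde\mu^Tq_j=(Q\mu)_j$. Also,
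$$\|\widetilde\mu\|_F^2\le3k,\qquad\|\widetilde Q\|_F^2\le3k,\qquad\|(I-\widetilde Q)\widetilde\mu\|_F^2\le12k\delta^2.$$

By the singular value decomposition, $\widetilde Q=Q_1+Q_2$ with $\operatorname{rank}Q_1\le12k$ and $\|Q_2\|\le1/2$. Thus
$$\widetilde\mu=(I-Q_2)^{-1}Q_1\widetilde\mu+(I-Q_2)^{-1}(I-\widetilde Q)\widetilde\mu.$$
Let $P$ project onto the range of $(I-Q_2)^{-1}Q_1$. Then $\|(I-P)\widetilde\mu\|_F^2\le48k\delta^2$. The lemma follows with
$$\varphi_j=\{P+\delta(I-P)\}q_j,\qquad W^*=\widetilde\mu^T\{P+\delta^{-1}(I-P)\}.\qquad\square$$

**Lemma 6.** *There is a set $S$ of $\lceil k(\delta)/96\rceil$ users such that every $s\in\{\pm1\}^S$ extends to $f^s\in\mathbb R^n$ with $\|f^s\|_\infty\le8$ and $\|Lf^s\|_\infty\le16\varepsilon/\delta$.*

*Proof.* Start with $\omega=0$ and $S_0=\emptyset$. While some row $j$ violates the constraint in (1), add $j$ to $S_0$ and replace each $\omega_y$ by $\max(\omega_y,G_{jy})$. Each step adds mass between $1/2$ and $1$. At termination $\omega$ is feasible, so $|S_0|\ge k(\delta)$. Moreover, $\sum_y\omega_y\ge|S_0|/2$.

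Partition $V$ into sets $V_j$, $j\in S_0$, by assigning each $y$ to a row that attains $\omega_y$. Write $G(j,V_i)=\sum_{y\in V_i}G_{jy}$. Then $\sum_jG(j,V_j)\ge|S_0|/2$, so at least a third of the $j\in S_0$ have $G(j,V_j)\ge1/4$.

Retain each of these independently with probability $1/16$. Given that $j$ is retained, the sum of $G(j,V_i)$ over the other retained $i$ has mean at most $1/16$. It is therefore at most $1/8$ with probability at least $1/2$. Hence there is a set $S$ of the stated size such that $B=(G(j,V_i))_{j,i\in S}$ has diagonal entries at least $1/4$ and off-diagonal row sums at most $1/8$.

Diagonal dominance gives $\|B^{-1}s\|_\infty\le8$. Put $\chi=\sum_{i\in S}(B^{-1}s)_i1_{V_i}$ and $f^s=G\chi$. Then $f^s=s$ on $S$, $\|f^s\|_\infty\le8$, and $\gamma Lf^s=\chi-f^s$. $\square$

**Lemma 7.** *Let $\theta,u\in\mathcal U$, $h\in(0,1]$ and $w=\Pi_\theta u$. Play $\mathrm{Tie}(\theta,h)$ once for a user with preference $u$, and put $\bar\psi=h^{-1}\mathbb E[XX^T]u$. Then:*

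- (a) $\mathbb E\,regret\le C(\|w\|^2+h^2)$.
- (b) $\|w\|^2\le Ch^{-1}\mathbb E\{X^T(u-\theta)\}^2+Ch^2$.
- (c) $\|\bar\psi\|\le C(\|w\|+h)$ *and* $w^T\bar\psi\ge c\|w\|^2-Ch\|w\|$.
- (d) $\mathbb E\|X\|^2\le\kappa h$ *and* $\mathbb E[b_ab_a^T]\succeq I_d/(2\kappa)$.

*Proof.* By separation, there are a unit vector $e$ and $c_0>0$ with $e^Tx\ge c_0$ for all $x\in\mathcal U$. Write $u=\beta\theta+w$, so that $|\beta|\le1/c_0$.

Part (a) is trivial if $\|w\|\ge c_0$. Otherwise $\beta e^T\theta=e^Tu-e^Tw>0$, so $\beta>0$. The chosen arm is within $h$ of the best arm under $\theta$, so the regret is at most $x=\beta h+2\|w\|$. It can be nonzero only if $g_u\le x$, which has probability at most $\kappa x$.

Part (d) follows from (A1) and (A3), since $i_1$ is pulled with probability at least $1/2$.

Finally, $|X^T\theta|\le h1\{g_\theta\le h\}$. Hence $\mathbb E(X^T\theta)^2\le\kappa h^3$ and $\|\mathbb E[XX^T]\theta\|\le\kappa h^2$. By (A2), $\mathbb E(X^Tw)^2\ge h\|w\|^2/(4\kappa)$. Substituting $u-\theta=w+(\beta-1)\theta$ gives (b), and substituting $u=w+\beta\theta$ gives (c). $\square$

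**Lemma 8.** *Run regression (2) at resolution $\delta$ for at most $T$ rounds. Suppose that $\|x_t\|\le1$ and that $\zeta_t=r_t-x_t^T\mu_{j_t}$ satisfies*
$$\mathbb E[x_t\zeta_t\mid\mathcal H_{t-1},j_t]=0,\qquad\mathbb E[\zeta_t^2\mid\mathcal H_{t-1},j_t,x_t]\le C.$$
*Then*
$$\mathbb E\sum_t\{x_t^T(\widehat\mu_{j_t}(t)-\mu_{j_t})\}^2\le C\Big\{k(\delta)\log T+\delta^2\,\mathbb E\sum_t\|x_t\|^2\Big\}.$$

*Proof.* Let $u_t=\phi_t^T(W_t-W^*)$ and $\beta_t=x_t^T(\mu_{j_t}-W^*\varphi_{j_t})$. Then $|u_t|\le2$ and $|\beta_t|\le2\delta\|x_t\|$. The residual in (2) is $y_t=\zeta_t+\beta_t-u_t$. Since $W^*\in\mathcal W$,
$$\|W_{t+1}-W^*\|_{A_{t+1}}^2\le\|W_t-W^*\|_{A_t}^2+u_t^2+2u_ty_t+y_t^2\|\phi_t\|^2_{A_{t+1}^{-1}}.$$
We have $u_t^2+2u_ty_t\le-u_t^2/2+2u_t\zeta_t+2\beta_t^2$ and $\mathbb Eu_t\zeta_t=0$. Also, $\|\phi_t\|^2_{A_{t+1}^{-1}}\le\log(\det A_{t+1}/\det A_t)$ and $\|W_1-W^*\|\le\|W^*\|$. Writing $A$ for the final matrix and summing, we obtain
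$$\tfrac12\mathbb E\sum_tu_t^2\le51k+2\mathbb E\sum_t\beta_t^2+C\,\mathbb E\log\det A .$$

Split $A$ into blocks along the decomposition $W=WP+W(I-P)$. The first diagonal block has dimension at most $12kd$ and norm at most $1+T$. The second is the identity plus a positive semi-definite matrix of trace at most $\delta^2\sum_t\|x_t\|^2$. Fischer's determinant inequality gives
$$\log\det A\le12kd\log(1+T)+\delta^2\sum_t\|x_t\|^2.$$
The prediction error is $u_t-\beta_t$, so the lemma follows. $\square$

## B Proof of Theorem 5

Write $\rho=\rho_m$. The hypotheses imply
$$h\le\delta\le\rho,\qquad k/m\le\rho^2,\qquad\sqrt k/(mh)=\rho^2. \tag{5}$$
On $\mathbb R^{md}$, use the normalized inner product $\langle x,y\rangle=m^{-1}x^Ty$ and its norm $|\cdot|$. Let $w_t=\Pi_{\theta_{j_t}}\mu_{j_t}$.

Condition on the users of the block. Future users are independent of earlier rounds. By (3), the conditional mean of $\psi_t$ given the past is therefore the vector $\bar\psi_t$ of Lemma 7, which depends only on $j_t$. The differences $\xi_t=\psi_t-\bar\psi_t$ form a martingale difference sequence with $\mathbb E[\|\xi_t\|^2\mid\text{past}]\le C/h$.

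**Signal.** Let $\Phi=[\varphi_{j_1},\dots,\varphi_{j_m}]$. By Lemma 1, $P\Phi$ has rank at most $12k$ and $\|(I-P)\Phi\|_F^2\le m\delta^2$. Thus the $(13k+1)$-st singular value of $\Phi$ is at most $\delta\sqrt{m/k}$, and
$$\|W^*(I-P')\Phi\|_F^2\le51m\delta^2.$$
It follows that $|(I-H)w|\le(2+\sqrt{51})\delta\le10\delta$. Lemma 7(c) and (5) now give
$$|H\bar\psi|\le|\bar\psi|\le C(|w|+\rho), \tag{6}$$
$$|w|\,|H\bar\psi|\ge\langle w,\bar\psi\rangle-10\delta|\bar\psi|\ge c|w|^2-C\rho(|w|+\rho). \tag{7}$$

**Fluctuation.** Let $H_0$ be $H$ with its diagonal blocks removed. Then $\|H_0\|\le1$, $\|H_0\|_F^2\le13kd$, and
$$Y=\langle\bar\psi,H_0\bar\psi\rangle+2\langle H_0\bar\psi,\xi\rangle+\langle\xi,H_0\xi\rangle.$$
The first term differs from $|H\bar\psi|^2$ by at most $m^{-1}\max_t\|\bar\psi_t\|^2\operatorname{tr}H\le Ck/m$. The second term has second moment at most $C|\bar\psi|^2/(mh)$.

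The third term equals $2m^{-1}\sum_t\xi_t^T\sum_{s<t}H_{ts}\xi_s$. Using the orthogonality of martingale differences twice, its second moment is at most
$$\frac C{m^2h}\sum_t\mathbb E\Big\|\sum_{s<t}H_{ts}\xi_s\Big\|^2\le\frac{C\|H_0\|_F^2}{m^2h^2}\le C\rho^4.$$

Now consider the randomness of the users. The quantity $|w|^2$ is an average of $m$ independent variables in $[0,1]$ with mean $D=D(\theta)$. Its variance is at most $D/m$, so $\mathbb E(|w|-\sqrt D)^2\le1/m\le\rho^2$. By Chebyshev's inequality, (5) and (6), with probability at least $0.9$,
$$\big|Y-|H\bar\psi|^2\big|\le C\rho(|w|+\rho),\qquad\big||w|-\sqrt D\big|\le C\rho. \tag{8}$$

If $D\le\rho^2$, then (6) and (8) give $Y\le C_1\rho^2$ for a suitable $C_1$. If $D\ge C_2\rho^2$ with $C_2$ large enough, then (7) and (8) give $Y\ge cD>C_1\rho^2$. $\square$

## C Proof of Theorem 2

Write $D_l=D(\theta^l)\le1$. Epoch $l$ has planned length $\tau_l=J(2^{l+1}-2)$, so there are at most $C\log T$ epochs. In either case of Theorem 5, the Azuma–Hoeffding inequality shows that the majority decision of a stage is wrong with probability at most $e^{-0.32J}\le T^{-2}$.

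**Step (a): regret after an alarm.** Condition on the history at the alarm. By (3), Lemma 8 applies with $x_t=X_t$. By Lemma 7(a), (b) and (d), the remaining expected regret is at most
$$CT\delta^2+\frac C\delta\big(k\log T+T\delta^3\big)\le CT\delta^2\log T. \tag{9}$$

**Step (b): regret before an alarm, for any baseline.** By Lemma 7(a), each round of epoch $l$ has conditional expected regret at most $C(D_l+h^2)$. The $h^2$ terms total at most $CT\delta^2$.

Call a stage of epoch $l$ *long* if its block length satisfies $mD_l\ge C_2T\delta^2$. The first long stage, if completed, raises an alarm with probability at least $1-T^{-2}$. Let $m^*$ be its block length, or $2^l$ if there is no long stage. Then
$$m^*D_l\le\max(2,2C_2T\delta^2)\le CT\delta^2.$$
The stages with $m\le m^*$ contain at most $2Jm^*$ rounds. Hence the $D_l$ terms contribute at most $CJT\delta^2$ per epoch in expectation. Summing over epochs and adding (9) proves the bound on $R_{\rm ns}$.

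**Step (c): the stationary case.** Let $\nu\equiv0$, and consider the run in which alarms are ignored. It coincides with the actual run until the first alarm.

Lemma 8 applies at resolution $\delta_0$ with $x_t=b_{a(t)}(t)$. Together with Lemma 7(d), it gives
$$\mathbb E\sum_{t\le T}\sum_jp_j\|\widehat\mu_j(t)-\mu_j\|^2\le C\Lambda_T\log T.$$
We have $D(\theta)\le\sum_jp_j\|\theta_j-\mu_j\|^2$, $\tau_1=2J$ and $\tau_{l+1}\le3\tau_l$. Jensen's inequality therefore yields
$$\sum_l\tau_l\,\mathbb ED_l\le C\Lambda_T\log T, \tag{10}$$
where the sum is over the epochs that begin by time $T$. The regret of this run is thus at most $C(\Lambda_T\log T+Th^2)$, and $Th^2=k/(T\delta^4)$.

Since $\tau_l\ge J2^l$, Markov's inequality and (10) give
$$\mathbb P\big(D_l>T\delta^2/2^l\text{ for some }l\big)\le C\Lambda_T/(T\delta^2).$$
If $D_l\le T\delta^2/2^l$, every stage of epoch $l$ falls under the first case of Theorem 5. The probability of any alarm is therefore at most $C\Lambda_T/(T\delta^2)+1/T$. By (9), alarms add at most $C\Lambda_T\log T$ to the expected regret. $\square$

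## D Proof of Theorem 3

**Step (a): the instances.** Fix an interior point $u\in\mathcal U$ and a unit vector $v\perp u$. Write $k=k(\delta)$. Take $S$ from Lemma 6, put $K=|S|$, and let $p$ be uniform on $S$. The noise is $\mathcal N(0,\sigma^2)$.

For a small constant $c_1$ and any $0<\alpha\le c_1\delta$, the parameters $\mu^s_j=u+\alpha f^s_jv$ belong to $\Theta$. Let $i_t$ be the best arm under $u$ at time $t$, and let $g_t$ be the corresponding gap $g_u$. We use two families of instances indexed by $s\in\{\pm1\}^S$:

- In the *linear family*, $\nu\equiv0$. Put $x_t=b_{a(t)}(t)^Tv$.
- In the *masked family*, $\nu_j(t)=-b_{i_t}(t)^T(\mu^s_j-u)$. Put $x_t=(b_{a(t)}(t)-b_{i_t}(t))^Tv$.

In both families,
$$r_t=b_{a(t)}(t)^Tu+\alpha s_{j_t}x_t+\eta_t.$$
Let $\mathbb P_s$ be the law of the history, and let $\overline{\mathbb P}$ be the mixture over uniform $s$. Let $\mathbb P_0$ correspond to the stationary instance $\mu_j\equiv u$. Define
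$$Z_j(t)=\frac\alpha{\sigma^2}\sum_{\tau\le t:\,j_\tau=j}x_\tau\big(r_\tau-b_{a(\tau)}(\tau)^Tu\big),\qquad I_j(t)=\frac{\alpha^2}{\sigma^2}\sum_{\tau\le t:\,j_\tau=j}x_\tau^2.$$
On $\mathcal H_t$,
$$\frac{d\mathbb P_s}{d\mathbb P_0}=\exp\sum_{j\in S}\{s_jZ_j(t)-I_j(t)/2\}. \tag{11}$$

**Step (b): uncertain signs cause regret.** By (11), if $|Z_j(t-1)|\le1$, both values of $s_j$ have posterior probability at least $1/9$. Given $\mathcal H_{t-1}$, the next user, contexts and arm are independent of $s$.

For any arm, the regrets under $u+\alpha v$ and $u-\alpha v$ sum to at least $(\alpha|z_u^Tv|-g_u)_+$. To see this, compare the arm with $i_1$ under one sign and with $i_2$ under the other. By (A1), (A2) and $|z_u^Tv|\le2$, for every $h\in(0,1]$,
$$\mathbb E(\alpha|z_u^Tv|-g_u)_+\ge\frac{\alpha h}{2\kappa}-\kappa h^2.$$
Take $h=\alpha/(4\kappa^2)$. Then, for a constant $c_2\in(0,1]$,
$$\overline{\mathbb E}\sum_tregret(t)\ge c_2\alpha^2\sum_t\overline{\mathbb P}\big(|Z_{j_t}(t-1)|\le1\big). \tag{12}$$

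Under $\mathbb P_s$, the process $Z_j-s_jI_j$ is a martingale with variance $\mathbb E_sI_j$. Put $\iota=K^{-1}\sum_j\overline{\mathbb E}I_j(T)$. The Markov and Jensen inequalities give
$$\overline{\mathbb P}\big(|Z_{j_t}(t-1)|>1\big)\le\iota+\sqrt\iota. \tag{13}$$

**Step (c): the linear bound.** In the linear family, $\iota\le\alpha^2T/(\sigma^2K)$. Take $\alpha=c_1\min(\delta,\sqrt{k/T})$, with $c_1$ small enough that $\iota\le1/9$. By (12) and (13), every algorithm satisfies
$$R_{\rm st}\ge c\min\{k(\delta),T\delta^2\}\qquad\text{for every }\delta\in(0,1]. \tag{14}$$
If $\Lambda_T\le2T$, apply (14) at $\delta'=\sqrt{\Lambda_T/(2T)}$. The definition of $\Lambda_T$ gives $k(\delta')\ge\Lambda_T/2$, so $R_{\rm st}\ge c\Lambda_T$.

**Step (d): feasibility.** From now on, use the masked family with $\alpha=c_1\delta$, and assume $R_{\rm ns}\le c_2T\alpha^2/3$. By (12), there is a time $t$ with
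$$\overline{\mathbb P}\big(|Z_{j_t}(t-1)|>1\big)>1/2. \tag{15}$$
Hence $\iota>1/9$ by (13).

Let $M_j$ count the rounds with $j_t=j$ and $a(t)\ne i_t$. Then $I_j(T)\le4\alpha^2M_j/\sigma^2$. Such a round has regret at least $\alpha$ under $\mu^s$ whenever $g_t>3\alpha$. Therefore
$$\sum_j\overline{\mathbb E}M_j\le3\kappa T\alpha+R_{\rm ns}/\alpha\le CT\alpha .$$
It follows that $1/9<\iota\le Cc_1^3T\delta^3/k$, where $C$ does not depend on $c_1$. For small $c_1$, this proves $T\delta^3\ge k$. In particular, $\Lambda_T\le2T$, and step (c) gives
$$R_{\rm st}\ge c\Lambda_T,\qquad R_{\rm st}\ge ck. \tag{16}$$

**Step (e): evidence must be collected in the stationary instance.** Write $Z_j=Z_j(T)$, $I_j=I_j(T)$ and $\beta=\sum_j\mathbb E_0Z_j^4$. We have $\mathbb E_0Z_j^2=\mathbb E_0I_j$ and $\log\cosh x\ge x^2/2-x^4/12$. By (11),
$$\mathrm{KL}(\mathbb P_0\,\|\,\overline{\mathbb P})=\sum_j\mathbb E_0\big[I_j/2-\log\cosh Z_j\big]\le\beta/12.$$
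Doob's inequality gives $\mathbb P_0(\max_{j,t}|Z_j(t)|>1)\le\beta$. By (15) and Pinsker's inequality, $1/2<\beta+\sqrt{\beta/24}$. Thus $\beta\ge1/4$.

Under $\mathbb P_0$, each increment of $Z_j$ is centered Gaussian given $\mathcal F_{t-1}$ and $a(t)$, and its variance is the increment of $I_j$. Hence $Z_j(t)^4-6Z_j(t)^2I_j(t)+3I_j(t)^2$ is a martingale. The Cauchy–Schwarz inequality then gives $\mathbb E_0Z_j^4\le36\,\mathbb E_0I_j^2$. We conclude that
$$\sum_j\mathbb E_0M_j^2\ge c/\alpha^4. \tag{17}$$

**Step (f): the cost of this evidence.** For an integer $m\ge1$, put $y_m=mK/(2e^2\kappa T)$. Let $N_{j,m}$ count the rounds with $j_t=j$ and $g_t\le y_m$. By (A1), this is a binomial variable with mean at most $m/(2e^2)$. The Chernoff bound gives $\mathbb P_0(N_{j,m}\ge m/2)\le e^{-m/2}$.

If $M_j=m$ and $N_{j,m}<m/2$, the total regret of user $j$ under $\mathbb P_0$ is at least $my_m/2=cm^2K/T$. Summing over $m$ and $j$,
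$$\sum_j\mathbb E_0M_j^2\le\frac{CT}KR_{\rm st}+K\sum_{m\ge1}m^2e^{-m/2}.$$
Together with (17), this gives
$$\frac K{T\alpha^4}\le C\Big(R_{\rm st}+\frac{K^2}T\Big).$$
Since $K\le k\le T$, (16) shows that $K^2/T\le CR_{\rm st}$. Hence $R_{\rm st}\ge ck/(T\delta^4)$. Combined with (16), this proves the theorem. $\square$

## E SemiGraphTS and the simulation design

**Proof of Corollary 4.** Constants here may depend on all the fixed quantities. SemiGraphTS samples $\widetilde\mu\sim\mathcal N(\widehat\mu,v^2\Gamma^{-1})$ for the current user and plays greedily. Here $v\asymp\sqrt{\log T}$ and $\Gamma\succeq\lambda I+\sum X_\tau X_\tau^T$, with the sum over that user's earlier rounds. Let $s_i=\|b_i-\bar b\|_{\Gamma^{-1}}$.

We use Theorem 2 of Choi et al. (2022), whose proof does not depend on $v$. It implies that, with probability at least $1-2/T$,
$$|(b_i-\bar b)^T(\widehat\mu-\mu_{j_t})|\le C\sqrt{\log T}\,s_i\quad\text{for all }i\text{ and }t\le T.$$

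Condition on $\mathcal F_{t-1}$ for which this holds at time $t$, and follow the saturated-arm argument of Agrawal and Goyal (2013). Put $B=C\log T$. With probability at least $1-T^{-2}$, we have $|(b_i-\bar b)^T(\widetilde\mu-\mu_{j_t})|\le Bs_i$ for all $i$. With probability at least $c$, the optimal arm $a^*$ satisfies $(b_{a^*}-\bar b)^T(\widetilde\mu-\mu_{j_t})\ge0$.

Among the arms $i$ with regret at most $Bs_i$, let $i_0$ minimize $s_i$. When both events hold, $a(t)$ is one of these arms. Hence $s_{i_0}^2\le C\,\mathbb E[s_{a(t)}^2\mid\mathcal F_{t-1}]$ for large $T$. On the first event, $regret(t)\le2Bs_{i_0}+Bs_{a(t)}$. The elliptical potential bound $\sum_ts_{a(t)}^2\le C\log T$ now gives
$$\mathbb E\sum_tregret(t)^2\le C\log^3T.$$

For every $x>0$,
$$regret(t)\le x1\{g_{\mu_{j_t}}\le x\}+regret(t)^2/x.$$
Taking $x=T^{-1/3}\log T$ and using (A1) gives $R_{\rm ns}\le CT^{1/3}\log^2T$. Theorem 3 with $\delta=C'T^{-1/3}\log T$ proves the corollary. $\square$

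**The simulation design.** In Choi et al. (2022), $b_i$ vanishes outside its $i$-th block. That block, $\zeta_i$, is uniform on the unit sphere of $\mathbb R^{d'}$, with $d'=4$. Take the $\zeta_i$ independent, and suppose that every block $\theta_i$ of every $\theta\in\mathcal U$ has norm at least $2a>0$. Constants here may depend on $a$.

The scores $y_i=\zeta_i^T\theta_i$ are independent. Their densities are bounded above, and bounded below on $[-a,a]$. This gives (A1).

Write $v_i=\beta_i\theta_i+v_i'$ with $v_i'\perp\theta_i$. Given scores in $[-a,a]$, the variables $\zeta_i^Tv_i$ are independent, with means $\beta_iy_i$ and variances at least $c\|v_i'\|^2$.

For $i\ne l$ and $h\le a/4$, consider the event that $y_i\in[a/2,a]$, that $y_i-y_l\in[0,h]$, and that all other scores lie in $[-a,0]$. It has probability of order $h$, and on it
$$\mathbb E[(z_\theta^Tv)^2\mid y]\ge c\{(\beta_i-\beta_l)^2+\|v_i'\|^2\}-Ch^2\|v\|^2.$$
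Summed over $i\ne l$, the terms in braces are at least $c\operatorname{dist}(v,\mathbb R\theta)^2$. This proves (A2) for small $h$. Monotonicity in $h$ extends it to all $h\le1$ with a larger $\kappa$. On the same event with $h=a/4$, we have $\mathbb E[(b_{i_1}^Tv)^2\mid y]\ge c\|v_i\|^2$, which gives (A3).

## References

Agrawal, S. and Goyal, N. (2013). Thompson sampling for contextual bandits with linear payoffs. *ICML*.

Bastani, H., Bayati, M. and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*.

Bubeck, S. and Slivkins, A. (2012). The best of both worlds: stochastic and adversarial bandits. *COLT*.

Cesa-Bianchi, N., Gentile, C. and Zappella, G. (2013). A gang of bandits. *NeurIPS*.

Choi, Y.-G., Kim, G.-S., Paik, S. and Paik, M. C. (2022). Semi-parametric contextual bandits with graph-Laplacian regularization. arXiv:2205.08295.

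Ghosh, A., Chowdhury, S. R. and Gopalan, A. (2017). Misspecified linear bandits. *AAAI*.

Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems*.

Greenewald, K., Tewari, A., Murphy, S. and Klasnja, P. (2017). Action centered contextual bandits. *NeurIPS*.

Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Johnson, W. B. and Schechtman, G. (1982). On subspaces of $L_1$ with maximal distances to Euclidean spaces. *Proceedings of Research Workshop on Banach Space Theory*, Iowa.

Kim, G.-S. and Paik, M. C. (2019). Contextual multi-armed bandit algorithm for semiparametric reward model. *ICML*.

Kim, S.-J., Kim, G.-S. and Oh, M. (2025). Experimental design for semiparametric bandits. *COLT*.

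Krishnamurthy, A., Wu, Z. S. and Syrgkanis, V. (2018). Semiparametric contextual bandits. *ICML*.

Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.

Marinov, T. and Zimmert, J. (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.

Owen, A. B. and Varian, H. (2020). Optimizing the tie-breaker regression discontinuity design. *Electronic Journal of Statistics*.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics*.

Wu, S. and Amini, A. A. (2026). Laplacian kernelized bandit. arXiv:2601.00461.

Yang, K., Dong, X. and Toni, L. (2020). Laplacian-regularized graph bandits: algorithms and theoretical analysis. *AISTATS*.

Zhao, C. and Tan, V. Y. F. (2026). Best-of-both-worlds FTRL for linear bandits: the interplay of information acquisition, corruption, and geometry. arXiv:2611.01299.
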